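# A Residuals-Based Conditional Variance Ratio Test for Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reichold (2022) shows that Breitung's variance ratio statistic, computed from regression residuals, gives a consistent no-cointegration test that needs no lag length, kernel or bandwidth. His theory requires regressors that are exactly I(1) and not cointegrated, and the test has low local power. This paper constructs a conditional variance ratio test that also avoids these choices. It has exact asymptotic size uniformly over integrated, nearly integrated, stationary and mutually cointegrated regressors, and it is consistent. As the level $\alpha$ tends to zero, its local asymptotic power converges uniformly to the Gaussian power envelope. It detects the root $1+c/T$ at $|c|\sim4(1-R^2)\log(1/\alpha)$, where $R^2$ measures long-run endogeneity. The ADF, $\widehat Z_\alpha$ and MSB tests need asymptotically at least $4\log(1/\alpha)$, and Reichold's test needs at least a multiple of $\log^2(1/\alpha)$. In Reichold's model, a companion test has strictly higher local power than his at every level and every local alternative.

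## 1 Introduction

A regression between stochastically trending series may be spurious, and the usual safeguard is to test its residuals for a unit root (Engle and Granger, 1987; Phillips and Ouliaris, 1990). The ADF, $\widehat Z_\alpha$ and MSB tests do this with the help of a lag length or a bandwidth. Their local asymptotic power is derived by Pesavento (2004, 2007) under OLS detrending and by Perron and Rodríguez (2016) under GLS detrending.

Reichold (2022) avoids these choices by applying the variance ratio (VR) statistic of Breitung (2002) to the residuals. His Propositions 1–3 give a pivotal null limit, consistency and the limit under local alternatives. Two limitations remain. The null limit requires exact unit roots in the regressors and no cointegration among them. Moreover, his local power curves lie well below those of the other three tests, and all four curves fall as the regressors become more endogenous.

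Each limitation has been studied separately. For regressors of unknown persistence, Pesaran, Shin and Smith (2001) give critical value bounds with an inconclusive region, and Hjalmarsson and Österholm (2007) use a Bonferroni correction. Bertelli, Vacca and Zoia (2022) bootstrap a fitted autoregression, and Holberg and Ditlevsen (2023) obtain uniformly valid confidence regions in autoregressive models. On the side of power, Nielsen (2009, 2010) and Hosseinkouchack and Hassler (2016) propose families of self-normalized unit root and rank tests that improve numerically on Breitung's. Elliott, Jansson and Pesavento (2005) and Elliott and Pesavento (2009) derive power bounds when the regressors are known to have unit roots.

This paper addresses both limitations with one construction. We find a finite-dimensional subspace in which the residuals can be rotated without changing their limiting null distribution, whatever the persistence of the regressors. Along these rotations, the likelihood ratio of every local alternative is a decreasing function of the residual sum of squares. The first fact yields a conditional variance ratio (CVR) test that is uniformly exact and consistent (Propositions 1 and 2). The second makes the test efficient as the level tends to zero (Proposition 3). In the same limit the VR test has efficiency zero, and its three competitors have efficiency at most $1-R^2$ (Proposition 4). The rotations also give a strict improvement of the VR test at each fixed level (Proposition 5).

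Several ingredients are borrowed. Inference from finitely many trigonometric averages follows Bierens (1997) and Müller and Watson (2008, 2013). Rotation tests are described by Langsrud (2005). Kiviet and Phillips (1992) obtain similar tests with strictly exogenous regressors by adding redundant regressors, and Jansson and Moreira (2006) remove a local-to-unity parameter by conditioning. Improving a test while holding its conditional size fixed goes back to Matthes and Truax (1967). Comparisons at small levels follow Bahadur (1960) and Oosterhoff and van Zwet (1972).

Section 2 sets out the model, Section 3 defines the tests and states the results, and Section 4 concludes. The proofs are in the Appendix.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. Dots denote derivatives and primes denote transposes. The operator $\mathcal Ig(r):=\int_0^rg(s)\,ds$ has adjoint $\mathcal I^*$. Weak convergence is denoted by $\Rightarrow$, the standard normal distribution function by $\Phi$, and generic positive constants by $C$.

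## 2 The Model and Assumptions

For $t=1,\dots,T$, let
$$x_t=\Psi d_t+Az_t,\qquad z_{jt}=\phi_jz_{j,t-1}+v_{jt},\quad j=1,\dots,m,\tag{2.1}$$
$$y_t=d_t'\tau+x_t'\beta+u_t,\qquad u_t=\rho u_{t-1}+\xi_t.\tag{2.2}$$
The $m\times m$ matrix $A$ is nonsingular. The deterministic component is absent (case D0), $d_t=1$ (D1), or $d_t=[1,t]'$ (D2). Its dimension is $\ell\in\{0,1,2\}$. All coefficients are unknown and may depend on $T$. The roots $\rho,\phi_1,\dots,\phi_m$ lie in $[-\bar\rho,1]$ for a fixed $\bar\rho\in(0,1)$. The null hypothesis of no cointegration is $\rho=1$.

**Assumption 1.** The initial values $u_0$ and $z_0$ are $o_{\mathbb P}(T^{1/2})$, and
$$T^{-1/2}\sum_{t\le rT}[\xi_t,v_t']'\Rightarrow[B_\xi(r),B_v(r)']',$$
where the limit is a Brownian motion with covariance matrix $\Omega>0$.

Reichold's model is the case $\phi_1=\dots=\phi_m=1$, with additional stationarity and moment conditions. If some roots equal one and others are fixed below one, the regressors are cointegrated. The squared long-run correlation is $R^2:=\Omega_{\xi\xi}^{-1}\Omega_{\xi v}\Omega_{vv}^{-1}\Omega_{v\xi}\in[0,1)$.

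## 3 Asymptotic Theory

### 3.1 Preliminary Data Transformation

Identify each series with its linear interpolant on $[0,1]$, placing observation $t$ at $(t-1)/(T-1)$. Let $D(r)$ be absent, $1$, or $[1,r]'$ in the three cases, and put $F:=[D',x']'$. Let $\mathcal M$ be the $L^2$ projection onto the orthogonal complement of the components of $F$. The OLS residual is $\widehat u:=\mathcal My$.

For a level $\alpha\in(0,1)$, set
$$L:=\log(1/\alpha),\qquad N:=4+\lceil L^2\rceil,\qquad K:=3m+\ell+2,\qquad n:=N+K.$$
With $S_n:=\operatorname{span}\{\sin(k\pi r):1\le k\le n\}$, define
$$E:=\{f\in S_n:\ \dot f(0)=\dot f(1)=0,\ \langle f,D\rangle=0,\ \langle f,x\rangle=\langle\dot f,x\rangle=\langle\ddot f,x\rangle=0\}.\tag{3.1}$$
There are $K$ restrictions, and we shall see that $\dim E=N$ with probability tending to one. Integration by parts gives, for $f\in E$,
$$f\perp F,\qquad\dot f\perp F,\qquad\ddot f\perp\mathcal N:=\operatorname{span}(F,\mathcal IF).\tag{3.2}$$

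Choose a basis $(f_i)$ of $E$ whose derivatives are orthonormal. For unit vectors $\theta$, put
$$\zeta_i:=-\langle\ddot f_i,y\rangle=-\langle\ddot f_i,\widehat u\rangle,\qquad y^\perp:=y-\sum_i\zeta_if_i,\qquad y_\theta:=y^\perp+|\zeta|\sum_i\theta_if_i.$$
The paths $y_\theta$ form the *orbit* of $y$. We write $\mathbb P_\theta$ for probability with the data held fixed and $\theta$ uniform on the sphere.

### 3.2 The Conditional Variance Ratio Test

The test uses two variance ratios,
$$\frac{\|\widehat u\|^2}{|\zeta|^2}\qquad\text{and}\qquad Q(y,x):=\frac{|\zeta|^2}{\operatorname{dist}^2(y^\perp,\mathcal N)},$$
where a ratio with zero denominator is set to infinity. We compare the first with its values on the orbit. We compare the second with its value when $y$ is replaced by an independent standard Brownian motion $W^*$. The resulting $p$-values are
$$p_1:=\mathbb P_\theta\big(\|\mathcal My_\theta\|\le\|\widehat u\|\big),\qquad p_2:=\mathbb P\big(Q(W^*,x)\le Q(y,x)\,\big|\,y,x\big).$$
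Both can be simulated to any precision. They do not depend on the basis of $E$. They are invariant to $y\mapsto ay+b'F$ with $a\ne0$, and to $x\mapsto Ax+\Psi D$ with $A$ nonsingular.

The **CVR test** rejects if
$$\min(p_1,p_2)\le1-\sqrt{1-\alpha}.$$

**Proposition 1.** *Let (2.1), (2.2) and Assumption 1 hold with $\rho=1$. In cases D0, D1 and D2, along every sequence of coefficients, $(p_1,p_2)$ converges weakly to two independent uniform variables on $[0,1]$. Consequently,*
$$\sup_{\phi\in[-\bar\rho,1]^m,\ A,\Psi,\tau,\beta}\big|\mathbb P(\text{CVR rejects})-\alpha\big|\to0.$$

The user therefore needs to know neither the persistence of the regressors nor their cointegration rank. The same is true for consistency.

**Proposition 2.** *Let (2.1), (2.2) and Assumption 1 hold with $T(1-\rho_T)\to\infty$. In cases D0, D1 and D2, along every sequence of the other coefficients, the CVR test rejects with probability tending to one. If $|\rho|<1$ is fixed, all $\phi_j=1$, and $\xi_t$ is stationary and ergodic with finite variance, then $Q=O_{\mathbb P}(T^{-1})$.*

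**Remark 1.** The integer $N$ does not grow with $T$, and no long-run variance is estimated consistently. Propositions 1, 2 and 5 hold for every fixed $N\ge5$. The rule above, which gives $N=13$ at the 5% level, is chosen for Proposition 3.

### 3.3 Local Asymptotic Power

For the rest of Section 3, Assumption 1 holds and all $\phi_j=1$, so that the competing tests are valid. Consider $\rho=1+c/T$ with $c\le0$.

Write $X:=\Omega_{vv}^{-1/2}B_v$ and $B_\xi=\sigma(W+\delta'X)$. Here $(W,X)$ is a standard Brownian motion and $\omega^2:=1+|\delta|^2=(1-R^2)^{-1}$. Define
$$U(r):=\int_0^re^{c(r-s)}\,d(W+\delta'X)(s),\qquad Y:=U-\delta'X.$$
Let $\mathbb P_c$ be the law of $(Y,X)$. Since $dY=cU\,dr+dW$, Girsanov's theorem gives
$$\frac{d\mathbb P_c}{d\mathbb P_0}=e^\Lambda,\qquad\Lambda=c\int_0^1U\,dY-\frac{c^2}2\|U\|^2.\tag{3.3}$$

The Gaussian power envelope $\Pi^*_\alpha(c)$ is the power of the most powerful level $\alpha$ test of $\mathbb P_0$ against $\mathbb P_c$. It is the benchmark for a user who knows $c$ and all nuisance parameters, including $\beta$ (cf. Elliott, Jansson and Pesavento, 2005). For any named test, $\Pi^{\rm test}_\alpha(c)$ denotes its limiting rejection probability as $T\to\infty$.

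**Proposition 3.** *In cases D0, D1 and D2, $(p_1,p_2)$ converges weakly to the same functionals evaluated at $(Y,X)$. For every fixed $m$ and $R^2\in[0,1)$, both $\Pi_\alpha=\Pi_\alpha^{\rm CVR}$ and $\Pi_\alpha=\Pi^*_\alpha$ satisfy*
$$\lim_{\alpha\to0}\ \sup_{c<0}\left|\Pi_\alpha(c)-\Phi\left(\frac{|c|-4(1-R^2)L}{\sqrt{2|c|}}\right)\right|=0.\tag{3.4}$$
*In particular, $\sup_{c\le0}\{\Pi^*_\alpha(c)-\Pi^{\rm CVR}_\alpha(c)\}\to0$ as $\alpha\to0$.*

The next result gives the corresponding limits for the tests compared by Reichold (2022). Throughout, VR refers to his test with OLS detrending.

**Proposition 4.** *Fix $m$, $R^2\in[0,1)$ and one of the cases D0, D1, D2. Let $\alpha\to0$ and $c_\alpha\le0$.*

*(a) If $|c_\alpha|=o(L^2)$, then $\Pi_\alpha^{\rm VR}(c_\alpha)\to0$.*

*(b) If $\limsup|c_\alpha|/L<4$, then the local asymptotic power of the ADF, $\widehat Z_\alpha$ and MSB tests at $c_\alpha$ tends to zero. This holds under OLS detrending and under GLS detrending with any fixed parameter $\bar c\le0$.*

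**Remark 2.** Since $|c|=T(1-\rho)$, the ratio of the values of $|c|$ that two tests need for a given power is a ratio of sample sizes. Relative to the envelope, the limiting efficiency is one for CVR, at most $1-R^2$ for ADF, $\widehat Z_\alpha$ and MSB, and zero for VR. For example, take $R^2=0.4$ and $c=-3L$. The power of CVR then tends to one, while that of the other four tests tends to zero.

### 3.4 A Strict Improvement at Every Level

By Reichold (2022, Proposition 3), the VR statistic converges weakly to $\mathcal V(Y,X)$, where
$$\mathcal V(y,x):=\|\mathcal I\mathcal My\|^2/\|\mathcal My\|^2.$$
The VR test rejects below the $\alpha$-quantile $q_\alpha>0$ of $\mathcal V$ under $\mathbb P_0$. It therefore rejects on the fraction
$$a(y,x):=\mathbb P_\theta\big(\mathcal V(y_\theta,x)\le q_\alpha\big)$$
of an orbit. The **rearranged variance ratio (RVR) test** rejects if $p_1\le a(y,x)$. It uses the same fraction of each orbit, but selects the points with the smallest residual sum of squares.

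**Proposition 5.** *In cases D0, D1 and D2, the RVR test has asymptotic size $\alpha$ and is consistent whenever $T(1-\rho_T)\to\infty$. Moreover, for every $m$,*
$$\Pi_\alpha^{\rm RVR}(c)>\Pi_\alpha^{\rm VR}(c)\qquad\text{for all }\alpha\in(0,1),\ c<0,\ R^2\in[0,1).$$

The VR test is thus asymptotically inadmissible, even among tests that use no consistent long-run variance estimator.

## 4 Summary and Conclusion

A residuals-based test can dispense with lag lengths and bandwidths without assuming exact unit roots in the regressors. The CVR test does so with exact asymptotic size, and its power loss relative to the Gaussian envelope vanishes uniformly as the level tends to zero.

The two power results concern different tests. Proposition 3 lets $T\to\infty$ first and $\alpha\to0$ second, so it does not rank CVR against its competitors at 5%. Proposition 5 applies at 5%, but it requires unit root regressors and does not quantify the gain. Finite sample performance is not examined here and calls for a simulation study.

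## Appendix: Proofs

### A.1 Size and consistency

The first two lemmas are deterministic.

**Lemma A.1.** *Let $S_t=\sum_{s\le t}\varepsilon_s$, and suppose that $T^{-1/2}S_{\lfloor rT\rfloor}\to B(r)$ uniformly, with $B$ continuous. Let $z_t=\phi_Tz_{t-1}+\varepsilon_t$, where $z_0=o(T^{1/2})$, $\phi_T\in[-\bar\rho,1]$ and $T(1-\phi_T)\to\kappa\in[0,\infty]$.*

*(a) If $\kappa<\infty$, then $T^{-1/2}z(r)\to B(r)-\kappa\int_0^re^{-\kappa(r-s)}B(s)\,ds$ uniformly.*

*(b) If $\kappa=\infty$, then $(1-\phi_T)T^{1/2}\mathcal Iz\to B$ uniformly.*

**Proof.** Summation by parts gives
$$z_t=\phi_T^tz_0+S_t-(1-\phi_T)\sum_{k=1}^{t-1}\phi_T^{k-1}S_{t-k}.$$
Part (a) follows by convergence of Riemann sums.

For (b), we first show that $\max_t|z_t|=o(T^{1/2})$. If $\phi_T\ge0$, then $z_t-\phi_T^tz_0=\mathbb E(S_t-S_{(t-\Delta)^+})$, where $\Delta$ is geometric with mean $(1-\phi_T)^{-1}=o(T)$. Uniform continuity of $B$ gives the claim. If $\phi_T<0$, use $|z_t|\le|z_0|+(1-\bar\rho)^{-1}\max_s|\varepsilon_s|$. Now apply the identity $(1-\phi_T)\sum_{s\le t}z_{s-1}=S_t-z_t+z_0$. ∎

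**Lemma A.2.** *Let $g_T$ be a vector of $L^2$ functions with $\mathcal Ig_T\to B$ uniformly. Suppose that no nontrivial linear combination of the components of $B$ has bounded variation. Then $\min_{|a|=1}\|a'g_T\|\to\infty$, and every sequence of unit vectors in $\operatorname{span}(g_T)$ tends weakly to zero.*

**Proof.** Suppose that $a_T\to a\ne0$ and that $a_T'g_T$ is bounded along a subsequence. A weak limit point $g$ then satisfies $a'B=\mathcal Ig$, a contradiction. Hence $\|a_T'g_T\|=1$ forces $a_T\to0$, and so $\mathcal I(a_T'g_T)\to0$ uniformly. For a bounded sequence, this implies weak convergence to zero. ∎

A Brownian motion with nonsingular covariance matrix almost surely satisfies the condition on $B$, because its quadratic variation matrix is positive definite.

**Proof of Proposition 1.** By passing to subsequences, assume that $T(1-\phi_j)\to\kappa_j\in[0,\infty]$ for each $j$. By Skorokhod's representation, assume that the convergence in Assumption 1 is almost sure. By invariance, replace the data with $y_T=T^{-1/2}u$ and
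$$x_{jT}=\begin{cases}T^{-1/2}z_j,&\kappa_j<\infty,\\(1-\phi_j)T^{1/2}z_j,&\kappa_j=\infty.\end{cases}$$
Then $y_T\to B_\xi$. If $\kappa_j<\infty$, then $x_{jT}\to X_j:=\int_0^\cdot e^{-\kappa_j(\cdot-s)}dB_{vj}(s)$ uniformly. If $\kappa_j=\infty$, integration by parts gives $\langle g,x_{jT}\rangle\to\int g\,dB_{vj}$ for smooth $g$, and we denote this limit by $\langle g,X_j\rangle$. Define $E_\infty$ by (3.1) with $X$ in place of $x$.

*Step 1: Convergence of $E$.* Put $s_{jk}=\langle\sin(k\pi\cdot),X_j\rangle$ and $c_{jk}=\langle\cos(k\pi\cdot),X_j\rangle$. These $2mn$ variables have a nonsingular Gaussian law. Indeed, the sines and cosines are linearly independent, the Ornstein–Uhlenbeck integral operators and their adjoints are injective, and $\Omega_{vv}>0$.

In the sine basis, regressor $j$ contributes the restriction rows $(s_{jk})_k$, $(kc_{jk})_k$ and $(k^2s_{jk})_k$, up to constants. The deterministic rows are among
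$$(k)_k,\qquad((-1)^kk)_k,\qquad\big((1-(-1)^k)/k\big)_k,\qquad((-1)^k/k)_k,$$
and these are independent on the columns $k\le4$.

Assign three separate columns beyond the fourth to each $j$. Support $(s_{jk})_k$ on two of them and $(c_{jk})_k$ on the third. This choice gives rank $K$. Hence some $K\times K$ minor is a nonzero polynomial in $(s_{jk},c_{jk})$, and the limiting rank is $K$ almost surely. It follows that $\dim E=N$ eventually, and that the bases can be chosen to converge to a basis $(f_i)$ of $E_\infty$. In particular, $\zeta$ and $y^\perp$ converge.

*Step 2: Convergence of distances.* Let $\mathcal N_T^0$ be spanned by $D$, $\mathcal ID$, all $\mathcal Ix_{jT}$, and those $x_{jT}$ with $\kappa_j<\infty$. After duplicate polynomials are deleted, these generators converge to linearly independent functions. To see the independence, apply quadratic variation to a vanishing linear combination, differentiate, and apply it again. Call the limiting span $\mathcal N_\infty$.

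By Lemma A.2, an orthonormal basis of the span of the remaining $x_{jT}$ tends weakly to zero. The joint Gram matrix therefore has a nonsingular block diagonal limit, and
$$\operatorname{dist}(g_T,\mathcal N)\to\operatorname{dist}(g,\mathcal N_\infty)\quad\text{whenever }g_T\to g\text{ in }L^2.$$
Every $B_{vj}$ belongs to $\mathcal N_\infty$: it equals $X_j+\kappa_j\mathcal IX_j$ if $\kappa_j<\infty$, and $\lim\mathcal Ix_{jT}$ otherwise. Taking limits in (3.2) gives $\ddot f_i\perp\mathcal N_\infty$.

*Step 3: The limiting $p$-values.* Write $B_\xi=\sigma W+b'B_v$ with $W$ independent of $B_v$, and condition on $B_v$. In the limit, $\zeta_i=\sigma\int\dot f_i\,dW$. Thus $\zeta$ is centered Gaussian with covariance $\sigma^2I_N$. It is uncorrelated with $y^\perp$, and hence independent of it.

The limiting $Q$ is unaffected by $b'B_v$ and by $\sigma$, so it has the same conditional law as its counterpart computed from $W^*$. This is the law of a $\chi_N^2$ variable divided by an independent positive variable, and it is continuous. Hence the limiting $p_2$ is uniform.

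Put $G_{ik}=\langle f_i,f_k\rangle$ and $h_i=\langle f_i,y^\perp\rangle$. By (3.2),
$$p_1=\mathbb P_\theta\big(|\zeta|^2\theta'G\theta+2|\zeta|\theta'h\le\zeta'G\zeta+2\zeta'h\big).\tag{A.1}$$
We claim that $h\ne0$ almost surely in the limit. The conditional variance of $h_i$ is $\sigma^2$ times the squared distance from $\mathcal I^*f_i$ to $\{\dot f:f\in E_\infty\}$. If all these variances vanished, each element of $E_\infty$ would equal $-\ddot f$ for some $f\in E_\infty$. Then $E_\infty$ would be invariant under the second derivative and would contain some $\sin(k\pi r)$. This contradicts $\dot f(0)=0$ and proves the claim.

The polynomial in (A.1) is therefore nonconstant on the sphere, and its level sets are null. Given $(B_v,y^\perp,|\zeta|)$, the direction $\zeta/|\zeta|$ is uniform, so the limiting $p_1$ is conditionally uniform. The limiting $p_2$ is a function of the conditioning variables. The two are thus independent.

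*Step 4: Convergence.* Because the level sets are null, (A.1) converges by dominated convergence. Steps 1 and 2 give convergence of $Q(y_T,x_T)$, and of $Q(W^*,x_T)$ for almost every $W^*$. The conditional distribution functions of the latter converge uniformly, since their limit is continuous. Hence $p_2$ converges. The sequence of coefficients was arbitrary, which gives the uniform statement. ∎

**Proof of Proposition 2.** Keep the preceding setup, but take $y_T=(1-\rho_T)T^{1/2}u$. By Lemma A.1, $\mathcal Iy_T\to B_\xi$. Hence $\zeta$ and $y_T-y_T^\perp$ remain bounded.

Let $g_T$ be $y_T$ minus any linear combination of the $x_{jT}$ with $\kappa_j=\infty$. Lemma A.2, applied jointly to these functions, shows that $\|g_T\|\to\infty$ and that $g_T/\|g_T\|$ tends weakly to zero. Therefore
$$\operatorname{dist}(g_T,\mathcal N_T^0)=(1-o(1))\|g_T\|\to\infty.$$
Choosing the minimizing linear combination gives $\operatorname{dist}(y_T^\perp,\mathcal N)\to\infty$. Thus $Q\to0$, and $p_2\to0$ by Step 4 above.

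Under the additional conditions, the denominator of $Q$ is $(1+o_{\mathbb P}(1))\|y_T\|^2$. Moreover,
$$T\|u\|^2\ge\frac16\sum_{t=1}^Tu_t^2\ge\frac1{24}\sum_{t=2}^T\xi_t^2.$$
The ergodic theorem now gives the rate. ∎

### A.2 Local power

From now on $X$, $W$, $U$ and $Y$ are as in Section 3.3, and $\kappa=-c$. The objects of Section 3.1 are computed from $(Y,X)$. Put $\mathcal G:=\sigma(X,Y^\perp,|\zeta|)$. Stochastic orders refer to $\mathbb P_c$ with $m$ and $\delta$ fixed. We use the orthonormal basis $e_0=1$, $e_k=\sqrt2\cos(k\pi\cdot)$.

**Lemma A.3.** *(a) We have $\Lambda=O_{\mathbb P}(1+\kappa)$. As $\kappa\to\infty$,*
$$\kappa\|U\|^2\to\frac{\omega^2}2\ \text{in probability},\qquad\langle U,F\rangle=O_{\mathbb P}(\kappa^{-1}),\qquad\frac{\Lambda-\kappa\omega^2/4}{\omega^2\sqrt{\kappa/8}}\Rightarrow\mathrm N(0,1).$$

*(b) There is a $\mathcal G$-measurable $\Lambda_0$ such that $\Lambda=\Lambda_0-\kappa^2\|\mathcal MY\|^2/2$. Consequently $p_1\le Je^{-\Lambda}$, where $J:=\mathbb E_0(e^\Lambda\mid\mathcal G)$.*

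**Proof.** (a) Let $B=W+\delta'X$. We have $\mathbb EU(r)^2\le C/(1+\kappa)$ and $\Lambda=-\kappa\int U\,dW+\kappa^2\|U\|^2/2$, which gives the first claim. Itô's formula yields
$$2\kappa\|U\|^2=\omega^2+2\int U\,dB-U(1)^2.$$
This gives the limit of $\kappa\|U\|^2$, and also
$$\Lambda=\frac{\kappa\omega^2}4+\frac\kappa2\int U\,d(\delta'X-W)-\frac\kappa4U(1)^2.$$
The martingale term has quadratic variation $(1+o_{\mathbb P}(1))\kappa\omega^4/8$, and the last term is $O_{\mathbb P}(1)$. The martingale central limit theorem applies. Finally, $\kappa\mathcal IU=B-U$ is adapted and has uniformly bounded variance. Integration by parts therefore gives $\kappa\langle U,F\rangle=O_{\mathbb P}(1)$.

(b) Work under the equivalent measure $\mathbb P_0$. In (3.3),
$$\int U\,dY=\tfrac12(Y(1)^2-1)+\delta'\int X\,dY.$$
This is $\mathcal G$-measurable, because $f(1)=0$ and $\langle\dot f,X\rangle=0$ for $f\in E$. Since $E\perp F$,
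$$\|U\|^2=\|\mathcal MY\|^2+\|(1-\mathcal M)(Y^\perp+\delta'X)\|^2,$$
which proves the decomposition. Given $\mathcal G$, the path $Y$ is uniform on its orbit. The bound on $p_1$ is Markov's inequality for $e^\Lambda$ on that orbit. ∎

We next describe the law of $Y$ given $X$. Put
$$\mathcal Rg(r):=\int_0^re^{-\kappa(r-s)}g(s)\,ds,\qquad\mu(r):=-\kappa\int_0^re^{-\kappa(r-s)}\delta'dX(s).$$
Given $X$, the variables $\int g\,dY$ are Gaussian with means $\langle g,\mu\rangle$ and covariance operator $\Sigma=(1-\kappa\mathcal R)(1-\kappa\mathcal R)^*$. Because $(1-\kappa\mathcal R)^{-1}=1+\kappa\mathcal I$,
$$\langle g,\Sigma^{-1}g\rangle=\|g\|^2+\kappa\langle g,1\rangle^2+\kappa^2\|\mathcal Ig\|^2.$$
Hence $(1+\kappa)^{-2}\le\Sigma\le1$. By the Cauchy–Schwarz inequality, for unit vectors $g\perp1$,
$$\langle g,\Sigma g\rangle\ge(1+\kappa^2\|\mathcal Ig\|^2)^{-1}.\tag{A.2}$$
With $\Gamma:=1-\Sigma$, we obtain for all $k\ge0$
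$$\langle e_k,\Gamma e_k\rangle\le\frac{\kappa^2}{\kappa^2+\pi^2k^2},\qquad\mathbb E\langle\mu,e_k\rangle^2\le\frac{8|\delta|^2\kappa^2}{\kappa^2+\pi^2k^2}.\tag{A.3}$$
The second bound uses $|\mathcal R^*e_k|^2\le8/(\kappa^2+\pi^2k^2)$, which follows by direct integration. The same estimate holds with $\sqrt2\sin(k\pi\cdot)$ in place of $e_k$.

Let $\dot E:=\{\dot f:f\in E\}$. The vector $\zeta$ consists of the coordinates of $dY$ in $\dot E$, while $Y^\perp$ carries exactly its coordinates in $\dot E^\perp$. The next lemma shows that conditioning on $\mathcal G$ discards little information.

**Lemma A.4.** *If $n,\kappa\to\infty$ with $\kappa^2=O(n)$, then $(\log J)^+=O_{\mathbb P}(\log^2n)$.*

**Proof.** The law of $X$ does not depend on $c$. Hence $J=J_1J_2$, where $J_1$ is the likelihood ratio of $Y^\perp$ given $X$, and $J_2$ is that of $|\zeta|^2$ given $(X,Y^\perp)$. Let $P$ project onto $\dot E^\perp$, and let $P_n$ project onto $\operatorname{span}(e_1,\dots,e_n)$.

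*Step 1: $\|P\mu\|=O_{\mathbb P}(\log n)$.* By (A.3), $\|(1-P_n)\mu\|=O_{\mathbb P}(1)$. Integration by parts in (3.1) shows that the complement of $\dot E$ within the range of $P_n$ is spanned by two groups of vectors:

* $P_ng$, where $g$ is a component of $\mathcal ID$, $\mathcal IX$ or $X$;
* $n^{-1/2}\sum_{k=1}^nb_ke_k$, where $b_k=1$, $b_k=(-1)^k$, or $b_k=\int e_k\,dX_j$ for some $j$.

The first group converges in $L^2$ to the linearly independent functions $g-\langle g,1\rangle$. The variables $\int e_k\,dX_j$ are independent standard normal. By the strong law, the second group is asymptotically orthonormal, and it tends weakly to zero. The Gram matrix of all $K$ vectors therefore converges almost surely to a positive definite matrix. It remains to bound their inner products with $\mu$.

For the first group, note that $\mathcal I\mu(r)=\int_0^r(e^{-\kappa(r-s)}-1)\delta'dX(s)$ is adapted and has variance at most $|\delta|^2$. Thus
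$$\langle\mu,P_ng\rangle=g(1)\mathcal I\mu(1)-\int\mathcal I\mu\,dg-\langle(1-P_n)\mu,g\rangle=O_{\mathbb P}(1).$$
For the second group, (A.3) and the Cauchy–Schwarz inequality bound the expected absolute inner product by $Cn^{-1/2}\kappa\sum_{k\le n}k^{-1}=O(\log n)$.

*Step 2: The factor $J_1$.* By (A.3),
$$\operatorname{tr}(P\Gamma P)\le K+1+\sum_{k>n}\frac{\kappa^2}{\pi^2k^2}=O(1).$$
The eigenvalues $\lambda_i$ of $P\Gamma P$ lie in $[0,1-(1+\kappa)^{-2}]$. On this interval, $-\log(1-\lambda)-\lambda\le-\lambda\log(1-\lambda)\le2\lambda\log(1+\kappa)$. The Gaussian Kullback–Leibler formula gives
$$\mathbb E_c(\log J_1\mid X)=\tfrac12\|P\mu\|^2+\tfrac12\sum_i\{-\log(1-\lambda_i)-\lambda_i\}=O_{\mathbb P}(\log^2n).$$
The negative part of $\log J_1$ has conditional expectation at most one. Markov's inequality yields $(\log J_1)^+=O_{\mathbb P}(\log^2n)$.

*Step 3: The factor $J_2$.* Given $(X,Y^\perp)$, the vector $\zeta$ is Gaussian. Its covariance matrix is at least $(1+\kappa)^{-2}I_N$, because for $g\in\dot E$ the conditional variance of $\int g\,dY$ is
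$$\inf_{h\perp\dot E}\langle g+h,\Sigma(g+h)\rangle\ge(1+\kappa)^{-2}\|g\|^2.$$
Rotate $\zeta$ to independent coordinates. The first two have joint density at most $(1+\kappa)^2/(2\pi)$, so their sum of squares has density at most $(1+\kappa)^2/2$. By convolution, the same bound holds for $|\zeta|^2$. This bounds the numerator of $J_2$.

The denominator is the $\chi_N^2$ density at $|\zeta|^2$. By (A.3),
$$\big|\mathbb E_c(|\zeta|^2\mid X)-N\big|\le\|\mu\|^2+\operatorname{tr}\Gamma=O_{\mathbb P}(\kappa),\qquad\operatorname{Var}_c(|\zeta|^2\mid X)\le2N+4\|\mu\|^2.$$
Hence $|\zeta|^2=N+O_{\mathbb P}(\sqrt N)$. By Stirling's formula, the reciprocal of the denominator is $O_{\mathbb P}(\sqrt N)$. Thus $(\log J_2)^+=O_{\mathbb P}(\log n)$. ∎

Distant alternatives require a different bound.

**Lemma A.5.** *If $\alpha\to0$ and $\kappa/L\to\infty$, then $\mathbb P_c(p_1\le\alpha/2)\to1$.*

**Proof.** By invariance, take $y=U$. Let $\varrho$ be the norm of the $L^2$ projection of $U$ onto $E$. Choose the $f_i$ to be orthogonal in $L^2$ as well, ordered by decreasing norm. Since $E$ has codimension $K$ in $S_n$, the minimax principle gives $\|f_j\|\ge1/(\pi(j+K))$.

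Put $j=\lceil L\rceil+1$, so that eventually $K\le j\le N-2$. The event defining $p_1$ says that the projection of $y_\theta$ onto $E$ has norm at most $\varrho$. It therefore confines $(\theta_1,\dots,\theta_j)$ to a ball of radius $2\pi j\varrho/|\zeta|$. These coordinates have density at most $(N/(2\pi))^{j/2}$, and the unit ball in $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Hence
$$p_1\le\big(4e\pi^2jN\varrho^2/|\zeta|^2\big)^{j/2}.\tag{A.4}$$

Let $\nu=\min(n,\kappa)$. Since $E\subset S_n$,
$$\mathbb E\varrho^2\le\sum_{k=1}^n\frac{8\omega^2}{\kappa^2+\pi^2k^2}\le\frac{C\nu}{\kappa^2}.$$
The space $\dot E\cap\operatorname{span}\{e_k:n/2<k\le n\}$ has dimension at least $\lceil n/2\rceil-K$. By (A.2), the quadratic form of $\Sigma$ on it is at least $\nu^2/(2\kappa^2)$. Noncentral chi-squared variables are stochastically larger than central ones. Thus, given $X$, the variable $|\zeta|^2$ stochastically dominates $\nu^2(2\kappa^2)^{-1}\chi^2_{\lceil n/2\rceil-K}$.

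The base in (A.4) is therefore $O_{\mathbb P}(j/\nu)=o_{\mathbb P}(1)$. With probability tending to one, $p_1\le e^{-j}\le\alpha/2$. ∎

**Proof of Proposition 3.** By Lemma A.1 and invariance, the data may be replaced by paths that converge weakly to $(Y,X)$. The convergence arguments for Proposition 1 are pathwise, so $(p_1,p_2)$ is continuous $\mathbb P_0$-almost everywhere. Since $\mathbb P_c\ll\mathbb P_0$, the continuous mapping theorem applies and the limiting $p$-values have no atoms. As $1-\sqrt{1-\alpha}\ge\alpha/2$,
$$\mathbb P_c(p_1\le\alpha/2)\le\Pi^{\rm CVR}_\alpha(c)\le\Pi^*_\alpha(c)\le\mathbb P_c(\Lambda>L-\log L)+L^{-1}.\tag{A.5}$$
The last inequality holds because $e^\Lambda\le(\alpha L)^{-1}$ on the complementary event.

It suffices to prove (3.4) along sequences with $\alpha\to0$ and $\kappa/L\to s\in[0,\infty]$.

If $s=0$, the upper bound in (A.5) tends to zero by Lemma A.3(a), and so does the normal probability in (3.4). If $s=\infty$, the lower bound tends to one by Lemma A.5, and so does the normal probability.

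If $0<s<\infty$, then $\kappa^2=O(n)$. By Lemma A.3(b), the lower bound is at least
$$\mathbb P_c\big(\Lambda\ge L+\log2+(\log J)^+\big).$$
Lemma A.4 gives $(\log J)^+=o_{\mathbb P}(\sqrt\kappa)$. By Lemma A.3(a), this probability and the upper bound in (A.5) both equal
$$\Phi\left(\frac{\kappa\omega^2/4-L}{\omega^2\sqrt{\kappa/8}}\right)+o(1).$$
Substituting $\omega^2=(1-R^2)^{-1}$ gives (3.4). ∎

**Proof of Proposition 4(a).** We first show that $q_\alpha\le C/L^2$. Work under $\mathbb P_0$, condition on $X$, and let $k$ be large. The space $\mathcal A=\operatorname{span}(e_0,\dots,e_k,\mathcal I^*F)$ has dimension $\bar k$ with $k<\bar k\le k+m+3$. Split $dW$ into its coordinates in $\mathcal A$ and in $\mathcal A^\perp$. This gives independent processes with $W=W_1+W_2$ and $\mathcal MW_2=W_2$.

We have
$$\mathbb E\|\mathcal IW_2\|^2\le\sum_{j>k}\|\mathcal I^2e_j\|^2\le Ck^{-3}.$$
The space $\mathcal A^\perp\cap\operatorname{span}(e_{k+1},\dots,e_{2k})$ has dimension at least $k-m-2$, and $\|\mathcal Ig\|\ge\|g\|/(2\pi k)$ on it. So $\|W_2\|^2$ stochastically dominates $(2\pi k)^{-2}\chi^2_{k-m-2}$. With probability at least $1/2$, we therefore have both $\|\mathcal IW_2\|^2\le Ck^{-3}$ and $\|W_2\|^2\ge(Ck)^{-1}$.

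The singular values of $\mathcal I$ are $s_j(\mathcal I)=((j-1/2)\pi)^{-1}$. The inequality $s_{2j-1}(A_1A_2)\le s_j(A_1)s_j(A_2)$ gives $s_j(\mathcal I\mathcal M\mathcal I)\le Cj^{-2}$. Hence $\|\mathcal I\mathcal MW_1\|^2\le C\sum_{j\le\bar k}j^{-4}\eta_j^2$ for independent standard normal variables $\eta_j$.

The event that $|\eta_j|\le(j/\bar k)^2$ for all $j\le\bar k$ has probability at least $0.4^{\bar k}(\bar k!/\bar k^{\bar k})^2\ge e^{-Ck}$. On it, $\|\mathcal I\mathcal MW_1\|^2\le Ck^{-3}$. By the symmetry $W_1\mapsto-W_1$, requiring also $\langle\mathcal MW_1,W_2\rangle\ge0$ at most halves the probability. This requirement ensures $\|\mathcal MW\|\ge\|W_2\|$.

No constant depends on $X$, so
$$\mathbb P_0(\mathcal V\le Ck^{-2})\ge e^{-Ck}.$$
Taking $k=\lfloor L/C\rfloor$ proves the bound on $q_\alpha$.

Now work under $\mathbb P_c$. Choose a nonzero $f\in S_{m+3}$ that is orthogonal to $F$ and depends only on $X$. Then $|\langle f,U\rangle|\le\|\dot f\|\,\|\mathcal I\mathcal MU\|$. Given $X$, the variable $\langle f,U\rangle$ is Gaussian with standard deviation $\|\mathcal R^*f\|$. Since $\mathcal R(\dot f+\kappa f)=f$,
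$$\|\mathcal R^*f\|\ge\|f\|^2/\|\dot f+\kappa f\|.$$
Therefore $\|\mathcal I\mathcal MU\|^{-1}=O_{\mathbb P}(1+\kappa)$, uniformly in $\kappa$. Also $\|\mathcal MU\|^2\le\|U\|^2=O_{\mathbb P}((1+\kappa)^{-1})$. It follows that $1/\mathcal V=O_{\mathbb P}(1+\kappa)=o_{\mathbb P}(L^2)$, whereas rejection requires $1/\mathcal V\ge L^2/C$. ∎

**Proof of Proposition 4(b).** We use the local limits of Pesavento (2007, Theorem 1) and Perron and Rodríguez (2016, Theorem 5.2), with the typographical corrections in Reichold (2022, Section 3.3). They can be stated as follows.

Detrend $U$ and $X$. OLS detrending projects off $D$. GLS detrending leaves the limit paths unchanged in case D1. In case D2 it maps $g$ to $g(r)-r\{\lambda g(1)+3(1-\lambda)\int_0^1sg(s)\,ds\}$, with $\lambda$ determined by $\bar c$. Let $\widehat U=U-b_0'D-b_1'X$ be the residual from the regression between the detrended paths, and put
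$$v=1+|\delta-b_1|^2,\qquad H=\tfrac12\{\widehat U(1)^2-\widehat U(0)^2-v\}.$$
By Itô's formula, the limits of MSB, $\widehat Z_\alpha$ and ADF are, respectively,
$$\|\widehat U\|/\sqrt v,\qquad H/\|\widehat U\|^2,\qquad H/(\sqrt v\,\|\widehat U\|).$$

Let $\kappa\to\infty$. By Lemma A.3(a) and $U(1)=O_{\mathbb P}(\kappa^{-1/2})$, both $b_0$ and $b_1$ tend to zero in probability. Hence $v\to\omega^2$ and $H\to-\omega^2/2$. The three tests reject for large values of $(2\,\mathrm{MSB}^2)^{-1}$, $-\widehat Z_\alpha$ and $-2\,\mathrm{ADF}\,|\mathrm{ADF}|$. Each of these statistics has the form
$$S=(1+o_{\mathbb P}(1))\,\omega^2/(2\|\widehat U\|^2).$$
Moreover,
$$\|U\|-O_{\mathbb P}(\kappa^{-1})\le\|\mathcal MU\|\le\|\widehat U\|\le\|U\|+C|U(1)|+O_{\mathbb P}(\kappa^{-1}).$$
Since $\sqrt\kappa\,U(1)$ is centered Gaussian with bounded variance, we obtain
$$S\le(1+o_{\mathbb P}(1))\kappa,\qquad\liminf_{\kappa\to\infty}\mathbb P_c\big(S\ge(1-\epsilon)\kappa\big)>0\quad\text{for every }\epsilon>0.\tag{A.6}$$

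The critical value $s_\alpha$ of $S$ does not depend on $R^2$. At $R^2=0$ and $\kappa=(4-\epsilon)L$, the envelope tends to zero by Proposition 3. The second part of (A.6) thus forces $s_\alpha\ge(1-\epsilon)(4-\epsilon)L$ eventually. Hence $\liminf s_\alpha/L\ge4$.

The first part of (A.6) now proves the claim for every $R^2$ along sequences with $|c_\alpha|\to\infty$. Along bounded subsequences, the envelope itself tends to zero. ∎

**Proof of Proposition 5.** Put $\mathcal B(g):=\|\mathcal Ig\|^2-q_\alpha\|g\|^2$. The limiting tests are
$$\psi_V=\mathbf 1\{\mathcal B(\mathcal MY)\le0\},\qquad\psi_R=\mathbf 1\{p_1\le a\}.$$

*Step 1: Size and consistency.* Under $\mathbb P_0$, the variable $p_1$ is uniform given $\mathcal G$, and $a$ is $\mathcal G$-measurable. Thus
$$\mathbb E_0(\psi_R\mid\mathcal G)=a=\mathbb E_0(\psi_V\mid\mathcal G).\tag{A.7}$$
Given $X$, the variable $\mathcal B(\mathcal MY)$ is a nonzero Gaussian quadratic form and has no atom. Almost every orbit therefore meets its zero set in a null set, so $a$ is almost everywhere continuous. Since $\mathbb P_0(p_1=a)=0$, the same holds for $\psi_R$. The rejection probability of RVR thus converges to $\mathbb E_c\psi_R$, which equals $\alpha$ at $c=0$.

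If $T(1-\rho_T)\to\infty$, the proof of Proposition 2 shows that $\mathcal My_\theta/\|y_T\|=y_T/\|y_T\|+o(1)$ in $L^2$, uniformly in $\theta$. It also shows that $\mathcal Iy_T/\|y_T\|\to0$. Hence $\sup_\theta\mathcal V(y_\theta,x)\to0$, and $a=1$ with probability tending to one.

*Step 2: Weak dominance.* Almost surely, $\psi_R=\mathbf 1\{\|\mathcal MY\|^2\le t\}$ for a $\mathcal G$-measurable $t$. By Lemma A.3(b), for $c<0$,
$$(\psi_R-\psi_V)\big(e^\Lambda-e^{\Lambda_0-\kappa^2t/2}\big)\ge0.$$
The inequality is strict almost everywhere on $\{\psi_R\ne\psi_V\}$. Take conditional expectations and use (A.7). This gives $\mathbb E_c\psi_R\ge\mathbb E_c\psi_V$, with strict inequality if $\mathbb P_0(\psi_R\ne\psi_V)>0$.

*Step 3: The tests differ.* Since $\mathbb P_0(\mathcal B(\mathcal MY)>0)=1-\alpha$, there is a set of paths $X$ of positive probability for which some $g_0\perp F$ has $\mathcal B(g_0)>0$. Fix such a path, outside the null sets excluded above.

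The $f\in E$ for which $\ddot f$, $f$ and $\mathcal I^*\mathcal If$ are all orthogonal to $g_0$ form a space of dimension at least $N-3\ge2$. Because $\dot f(0)=0$, the elements of $E$ involving at most two sines lie on finitely many lines. We can therefore choose an $f$ in this space that involves at least three sines and has $\|\dot f\|=1$.

The functions $\ddot f$, $f$, $\mathcal I^*\mathcal If$ and the components of $F$ are linearly independent. Indeed, in a vanishing linear combination the coefficient of $X$ is zero by quadratic variation. Differentiating twice then gives a polynomial of degree at most two that vanishes at three distinct values of $(k\pi)^2$, so all remaining coefficients are zero.

Hence there is a $g_1$ close to $g_0$, orthogonal to $F$, $\ddot f$ and $\mathcal I^*\mathcal If$, with $\langle f,g_1\rangle>0$ and $\mathcal B(g_1)>0$. Since $\mathcal I$ is compact, there is also a $g_2$ orthogonal to these functions and to $f$, with $\mathcal B(g_2)<0$. Choose $s$ such that $g=g_1+sg_2$ satisfies $\mathcal B(g)=0$. Then
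$$\mathcal B(g\pm\epsilon f)=\mp2\epsilon q_\alpha\langle f,g\rangle+O(\epsilon^2).$$
For small $\epsilon>0$, it follows that
$$\mathcal B(g+\epsilon f)<0<\mathcal B(g-\epsilon f),\qquad\|g-\epsilon f\|<\|g+\epsilon f\|.$$

The reflection $y^\sharp:=y+2\langle\ddot f,y\rangle f$ preserves every orbit and the measure $\mathbb P_0(\cdot\mid X)$. It maps $g+\epsilon f$ to $g-\epsilon f$. By continuity, all $y$ in some $L^2$ ball around $g+\epsilon f$ satisfy
$$\psi_V(y)=1,\qquad\psi_V(y^\sharp)=0,\qquad\psi_R(y)\le\psi_R(y^\sharp).$$
The two tests therefore differ at $y$ or at $y^\sharp$. Wiener measure gives positive mass to every ball in $L^2$, so $\mathbb P_0(\psi_R\ne\psi_V)>0$. ∎
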